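# On Modal Logics of Geodesic Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric space is *geodesic* if any two of its points are joined by an isometric copy of an interval. We study these spaces in the language with the topological modality, the universal modality, and modalities "at distance less than $r$". For a single distance modality, we axiomatize their logic and show that it is also the logic of length spaces and of complete real trees. This logic has the finite model property and is decidable, but it has no axiomatization in finitely many variables. Then we show that, for a finite set of radii, the logic of geodesic spaces is decidable if all ratios of the radii are rational, and is not recursively enumerable otherwise.

## 1 Introduction

A metric space $(X,d)$ gives rise to several modal operations on its subsets. Among them are the topological closure $\Diamond$, the universal modality $\exists$, and, for each $r>0$, the operation
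$$\Diamond_rP=\{x\mid d(x,P)<r\}.$$

Logics of such operations were studied in [6, 7, 12]. In particular, Wolter and Zakharyaschev [12] axiomatized the logic of all metric spaces and proved it decidable. Shehtman [11] axiomatized connected topological spaces by means of the formula
$$\mathrm{Con}:\qquad \exists p\wedge\exists\neg p\to\exists(\Diamond p\wedge\Diamond\neg p).$$
Recently, Harding and Shapirovsky [5] showed that, in the presence of one distance modality, Con is the only additional axiom needed for connected metric spaces. Their logic $\mathrm{S4UC}_{<1}$ is finitely axiomatizable and decidable.

In the spaces built in [5], connectedness and nearness have separate sources. The space is held together by long handles, and points are then brought near each other by *jumps*, which no path follows. We ask what happens when jumps are forbidden, so that points are near only if a short path joins them. This leads to length spaces and geodesic spaces. To our knowledge, the logics of these classes have not been considered before.

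We obtain the following results. They hold for every class of length spaces that contains all complete real trees, and so in particular for geodesic spaces.

- With $\Diamond$, $\exists$, and one distance modality, the logic is axiomatized over $\mathrm{S4UC}_{<1}$ by an explicit sequence of formulas. It has the finite model property and is decidable. It cannot be axiomatized with finitely many variables.
- The axiomatization and decidability extend to the language with all positive rational radii.
- With $\Diamond$, $\exists$, and a finite set of radii, the logic is decidable if the radii are pairwise commensurable. Otherwise it is not recursively enumerable.

Several ideas come from earlier work. Our filtration is a one-radius form of that in [5], and we choose the lengths of our segments as the lengths of jumps are chosen there. Frames are unravelled into tree-like metric spaces in [12] and, for a path-reachability modality, in [4]. The new difficulty is that every intermediate point of a path has to respect the distance relation. A lower bound on the number of variables, for a different distance logic, appears in [1].

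Irrational constants are known to cause undecidability for timed automata [8] and for temporal logic over real time [10], and we borrow from that setting the storage of counters as multiples of an irrational number. Those arguments have a linear flow of time. Here the modalities are symmetric and the space may branch at every point.

Section 2 fixes the conventions and gives the axioms. Section 3 treats finite frames. Completeness for geodesic spaces is proved in Section 4, and incommensurable radii are the subject of Section 5.

## 2 Logics and models

### 2.1 Language and semantics

For a set $A$ of positive reals, $(A,\Diamond)$*-formulas* are built from variables using Boolean connectives and the modalities $\Diamond$, $\exists$, and $\Diamond_r$ for $r\in A$. The duals of $\exists$ and $\Diamond_r$ are $\forall$ and $\Box_r$. In a non-empty metric space, variables range over arbitrary subsets, and the modalities are interpreted as above, with $d(x,\varnothing)=\infty$. The $(A,\Diamond)$*-logic* of a class of spaces consists of the formulas valid in all its members. For canonical models and filtrations, see [2].

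### 2.2 Length spaces

A *length space* is a metric space in which $d(x,y)$ is always the infimum of the lengths of paths from $x$ to $y$. A *segment* is an isometric copy of a compact interval. A *real tree* is a geodesic space in which any two points are joined by a unique arc.

We use the following standard facts [3, Chapter 2]. The class of real trees is closed under attaching segments by one endpoint, under increasing unions, and under completion. Every point of a real tree has a unique nearest point in a given non-empty closed subtree. If two points have different nearest points, the segment between them meets the subtree.

**Lemma 2.1.** *Let $P$ be a subset of a length space, and let $r,s>0$.*

1. *If $d(x,P)<r+s$, then $d(x,z)<r$ and $d(z,P)<s$ for some $z$. Hence $\Diamond_r\Diamond_sP=\Diamond_{r+s}P$.*
2. *$\Diamond\Diamond_sP=\{x\mid d(x,P)\le s\}$.*

*Proof.* For (1), take a path of length less than $r+s$ from $x$ to $P$, and divide it in the ratio $r:s$. For (2), one inclusion follows from the continuity of $d(\cdot,P)$, and the other from (1) with $r$ arbitrarily small. ∎

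### 2.3 Frames

The logic $\mathrm{S4UC}_{<1}$ of [5] is the least normal $(\{1\},\Diamond)$-logic that contains S5 for $\exists$, S4 for $\Diamond$, the formula Con, and
$$p\to\Diamond_1p,\qquad p\to\Box_1\Diamond_1p,\qquad \Diamond_1\Diamond p\to\Diamond_1p,\qquad \Diamond_1p\to\exists p.$$

In a frame $(W,\preceq,S)$, we interpret $\Diamond$ by $\preceq$, $\Diamond_1$ by $S$, and $\exists$ by $W\times W$. The frame is *basic* if $\preceq$ is a preorder, $S$ is reflexive and symmetric, and $a\,S\,b\preceq c$ implies $a\,S\,c$. In a basic frame, $\preceq$ is included in $S$, and
$$a\,S\,b,\quad a\preceq a',\quad b\preceq b'\quad\text{imply}\quad a'\,S\,b'.\tag{1}$$

A *zigzag* is a finite sequence whose consecutive terms are $\preceq$-comparable. A set $C\subseteq W$ is *connected* if any two of its points are joined by a zigzag within $C$. It is a *clique* if $C\times C\subseteq S$.

**Definition 2.2.** A basic frame is *clique-connected* if $W$ is connected and any two $S$-related points lie in a connected clique.

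### 2.4 Expressing short paths

A path of length less than 1 is a connected set whose points are pairwise at distance less than 1. The following axioms record the existence of such sets.

Fix $n\ge1$. Take variables $p_1,\dots,p_n$, and a variable $q_I$ for each $I\subseteq\{1,\dots,n\}$. Put
$$\beta_I=\bigwedge_{i\in I}\Diamond_1p_i\wedge\bigwedge_{i\notin I}\neg p_i,$$
and let $G_n$ be the formula
$$\bigwedge_Iq_I\wedge\Diamond_1\bigwedge_I\neg q_I\ \to\ \bigvee_I\exists\big(\beta_I\wedge\Diamond(\beta_I\wedge q_I)\wedge\Diamond(\beta_I\wedge\neg q_I)\big).$$

**Definition 2.3.** $\mathrm{Geo}=\mathrm{S4UC}_{<1}+\{G_n\mid n\ge1\}$.

**Proposition 2.4.** *Geo is valid in all length spaces and in all clique-connected frames.*

*Proof.* The axioms of $\mathrm{S4UC}_{<1}$ hold in connected metric spaces and in connected basic frames. For $G_n$ we treat both cases together, giving a frame the topology of upsets.

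Let the premise hold at $x$, with witness $y$. There is a connected set $C$ that contains $x$ and $y$ and whose points are pairwise related. Let $I$ consist of those $i$ for which $p_i$ is true somewhere in $C$. Then $\beta_I$ is true throughout $C$. The variable $q_I$ splits $C$ into two non-empty parts, so some point of $C$ belongs to the closures of both. This point witnesses the conclusion. ∎

## 3 The finite model property

### 3.1 Connected cliques in quotients

**Lemma 3.1.** *Let $M$ be a model on a frame $(X,R,D)$ in which all substitution instances of the formulas $G_n$ are true. Let $(W,\preceq,S)$ be a finite basic frame. Suppose that $h:X\to W$ carries $R$ into $\preceq$ and $D$ into $S$, and that its fibres are definable in $M$. If $x\,D\,y$, then $h(x)$ and $h(y)$ lie in a connected clique.*

*Proof.* Let $W=\{1,\dots,n\}$, and substitute for $p_i$ a formula defining $h^{-1}(i)$. For $I\subseteq W$, the set
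$$C_I=\{c\in I\mid c\,S\,i\text{ for all }i\in I\}$$
is a clique, and $M,z\models\beta_I$ implies $h(z)\in C_I$.

Suppose that $a=h(x)$ and $b=h(y)$ lie in no connected clique; in particular, $a\ne b$. Let $Q_I$ be the connected component of $a$ in $C_I$ if $a\in C_I$, and let $Q_I=\{a\}$ otherwise. Then $a\in Q_I$ and $b\notin Q_I$. Substitute for $q_I$ a formula defining $h^{-1}[Q_I]$.

The premise of $G_n$ is now true at $x$. So there are $I$ and points $z,z_1,z_2$ satisfying $\beta_I$ such that $zRz_1$, $zRz_2$, $h(z_1)\in Q_I$, and $h(z_2)\notin Q_I$. Since $Q_I$ meets $C_I$, it is a component of $C_I$. But $h(z_1)\succeq h(z)\preceq h(z_2)$ is a zigzag in $C_I$ that leaves $Q_I$, a contradiction. ∎

### 3.2 The filtration

**Theorem 3.2.** *Every Geo-consistent formula with $m$ subformulas is satisfiable in a clique-connected frame with at most $4^m$ points. Hence Geo has the finite model property and is decidable.*

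*Proof.* We (A) take a model of the formula, (B) define a finite quotient, (C) show that it is a filtration, and (D) show that it is clique-connected.

**Step (A).** Let $\varphi$ be consistent. Let $M$ be the submodel of the canonical model of Geo generated by a point containing $\varphi$. The axioms of $\mathrm{S4UC}_{<1}$ other than Con are Sahlquist formulas. So $\exists$ is interpreted in $M$ by the universal relation, and the frame $(X,R,D)$ of $M$ is basic.

**Step (B).** Let $\Gamma$ be the set of subformulas of $\varphi$, and put $\Delta=\Gamma\cup\{\Diamond\psi\mid\psi\in\Gamma\}$. Let $W$ be the quotient of $X$ by agreement on $\Delta$. Let $\preceq$ be the transitive closure of $\{([x],[y])\mid xRy\}$, and put
$$a\,S\,b\quad\text{iff}\quad [x]\preceq a\text{ and }[y]\preceq b\text{ for some }x,y\text{ with }x\,D\,y.$$
Then $(W,\preceq,S)$ is basic, and the quotient map carries $R$ into $\preceq$ and $D$ into $S$.

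**Step (C).** For $[x]\preceq[y]$ we have:

- (i) if $\Diamond\psi\in\Delta$ is true at $y$, then it is true at $x$;
- (ii) if $\Diamond_1\psi\in\Delta$ is true at $x$, then it is true at $y$.

Indeed, when $xRy$, these follow from transitivity and from (1), respectively. Both statements depend only on the classes of $x$ and $y$, and pass to the transitive closure.

Let $\psi\in\Gamma$ be true at $y$. Then $\Diamond\psi$ is true at $y$. If $[x]\preceq[y]$, then $\Diamond\psi$ is true at $x$ by (i).

Now suppose that $\Diamond_1\psi\in\Gamma$ and $[x]\,S\,[y]$. Take $x'Dy'$ with $[x']\preceq[x]$ and $[y']\preceq[y]$. By (i), $\Diamond\psi$ is true at $y'$. So $\Diamond_1\Diamond\psi$, and hence $\Diamond_1\psi$, is true at $x'$. By (ii), $\Diamond_1\psi$ is true at $x$.

Thus the quotient, with the induced valuation, is a filtration through $\Gamma$. So it satisfies $\varphi$.

**Step (D).** Split $W$ into two non-empty parts, and apply Con to a formula defining the preimage of one of them. We get a class that lies below an element of each part. So $W$ is connected.

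Let $a\,S\,b$, with witnesses $x\,D\,y$. By Lemma 3.1, $[x]$ and $[y]$ lie in a connected clique $C$. The upset generated by $C$ is connected, contains $a$ and $b$, and is a clique by (1).

The second assertion follows from the first and Proposition 2.4. ∎

### 3.3 The number of variables

**Theorem 3.3.** *Geo has no axiomatization in finitely many variables. In particular, it is not finitely axiomatizable.*

*Proof.* Fix $k$. We give a frame that validates all $k$-variable formulas of Geo but does not validate Geo.

Let $m=2^{3k}+1$. Consider the poset on
$$W=\{x,y\}\cup\{a_i,b_i,e_i\mid1\le i\le m\}$$
whose strict inequalities are $a_i\prec x$, $a_i\prec e_i$, $b_i\prec e_i$, and $b_i\prec y$. Its comparability graph consists of $m$ internally disjoint *routes* $x,a_i,e_i,b_i,y$.

For $J\subseteq\{1,\dots,m\}$, let $S_J$ contain all pairs except $(a_i,b_i)$ and $(b_i,a_i)$ with $i\notin J$. The points $a_i,b_i$ are minimal, so $F_J=(W,\preceq,S_J)$ is a connected basic frame.

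In $F_\varnothing$, the points $x$ and $y$ are related, but every connected set containing both includes a route and so is not a clique. Apply Lemma 3.1 to the identity map, with a valuation that names every point. It shows that $F_\varnothing$ does not validate Geo.

If $J\neq\varnothing$, then $F_J$ is clique-connected. Indeed, let $u\,S_J\,v$. For each $i\notin J$, delete one of $a_i,b_i$ that is not in $\{u,v\}$. What remains is a connected clique.

Now let $\varphi\in\mathrm{Geo}$ have at most $k$ variables, and take a valuation of these variables in $W$. Two distinct routes $i,j$ receive the same values. Exchanging them is an automorphism of the model on $F_\varnothing$. So in this model $a_i$ and $a_j$ satisfy the same formulas, as do $b_i$ and $b_j$.

By induction, every formula in these variables has the same truth set in $F_\varnothing$ and in $F_{\{i,j\}}$. For the $\Diamond_1$ step, the only new successor of $a_i$ is $b_i$, and $a_i$ already sees $b_j$; the points $b_i,a_j,b_j$ are treated in the same way. Since $\varphi$ is valid in $F_{\{i,j\}}$, it is true in the model on $F_\varnothing$. ∎

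## 4 The logic of geodesic spaces

Fix a finite clique-connected frame $(W,\preceq,S)$, and give $W$ the topology of upsets. We map a complete real tree onto this frame. Each required witness is placed at the end of a segment of length slightly less than 1. Along this segment, every label that is not above the initial one is postponed until just before the end.

### 4.1 Labelled trees

For a map $f$ from a real tree $T$ to $W$, put
$$\delta(x)=\min\Big\{\tfrac12,\ d\big(x,\{y\in T\mid f(x)\not\preceq f(y)\}\big)\Big\}.$$

**Definition 4.1.** The pair $(T,f)$ is a *labelled tree* if

- (T1) $\delta(x)>0$ for all $x$, that is, $f$ is continuous;
- (T2) $d(x,y)<1$ implies $f(x)\,S\,f(y)$.

Suppose that $T'$ is obtained by attaching segments to $T$. The *base* $\bar u$ of a point $u\in T'$ is its nearest point in $T$.

### 4.2 Replacing jumps with segments

**Lemma 4.2.** *Every labelled tree $(T,f)$ extends, by attaching segments, to a labelled tree $(T',f)$ such that:*

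- (a) *$\delta$ is unchanged on $T$;*
- (b) *if $u\in T'$ and $d(\bar u,u)\le\frac12$, then $f(\bar u)\preceq f(u)$;*
- (c) *if $x\in T$ and $f(x)\,S\,b$, then some point at distance $1-\delta(x)/2$ from $x$ has label $b$;*
- (d) *if $x\in T$ and $f(x)\preceq b$, then $x$ is in the closure of $f^{-1}(b)$.*

*Proof.* For each $x\in T$ and each $b$ with $f(x)\,S\,b$, attach a copy of $[0,\ell]$, where $\ell=1-\delta(x)/2$, identifying $0$ with $x$.

If $f(x)\preceq b$, label all of $(0,\ell]$ by $b$. Otherwise, choose a zigzag $f(x)=c_0,c_1,\dots,c_k=b$ inside a clique. Label $[0,1-\delta(x)]$ by $f(x)$. Divide $[1-\delta(x),\ell]$ into $k$ equal intervals, and label their endpoints by $c_0,\dots,c_k$ in order. Label the interior of the $j$-th interval by a $\preceq$-greatest element of $\{c_{j-1},c_j\}$.

In both cases, the labelling of the segment is continuous and its range is a clique. Properties (c) and (d) are clear.

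Call $u\in T'$ *remote* if $d(\bar u,u)>1-\delta(\bar u)$. If $u$ is not remote, then $f(\bar u)\preceq f(u)$. Since $\delta\le\frac12$, this gives (b).

Let $x\in T$, $u\in T'$, and $d(x,u)<\delta(x)$. Both $d(x,\bar u)$ and $d(\bar u,u)$ are less than $\delta(x)$, so $f(x)\preceq f(\bar u)\preceq f(u)$. This gives (a). Each new point has a neighbourhood inside its own segment, so (T1) holds in $T'$.

To check (T2), let $d(u,v)<1$. If $u$ and $v$ lie on the same attached segment, their labels belong to a clique. Otherwise,
$$d(u,v)=d(u,\bar u)+d(\bar u,\bar v)+d(\bar v,v).$$
If neither point is remote, then $f(\bar u)\,S\,f(\bar v)$ and (1) give $f(u)\,S\,f(v)$. If, say, $u$ is remote, then $d(\bar u,v)<\delta(\bar u)$, and so $f(\bar u)\preceq f(v)$ by (a). Also $f(u)\,S\,f(\bar u)$, since these are labels on one segment. Hence $f(u)\,S\,f(v)$. ∎

### 4.3 Constructing a complete tree

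**Proposition 4.3.** *There are a complete real tree $X$ and a surjection $f:X\to W$ such that $f^{-1}$ commutes with $\Diamond$, $\Diamond_1$, and $\exists$.*

*Proof.* Start with a one-point labelled tree $T_0$, and apply Lemma 4.2 repeatedly to get $T_0\subseteq T_1\subseteq\cdots$. By (a), the union $T$ is a labelled tree. It satisfies (c) and (d) at every point. Let $X$ be the completion of $T$.

We extend $f$ to $X$ so that, for every $z\in X$:

- (i) $z$ is in the closure of the set of points of $T$ with label $f(z)$;
- (ii) there is $\rho\in(0,\frac12]$ such that $f(z)\preceq f(y)$ for all $y\in T$ with $d(z,y)<\rho$.

Both conditions hold for $z\in T$.

Each $T_n$ is complete, by induction. Indeed, a Cauchy sequence in $T_{n+1}$ either has infinitely many terms on one attached segment, or its distance to $T_n$ tends to $0$.

Let $z\notin T$. Then the numbers $\rho_n=d(z,T_n)$ are positive and tend to $0$. Let $x_n$ be the point of $T_n$ nearest to $z$. Suppose that $\rho_n\le\frac14$, $y\in T$, and $d(z,y)<\rho_n$. Then $x_n$ is also the point of $T_n$ nearest to $y$, and $d(x_n,y)<\frac12$. Taking bases repeatedly leads from $y$ to $x_n$ along the segment between them, so (b) gives $f(x_n)\preceq f(y)$. Define $f(z)$ to be a value taken by $f(x_n)$ infinitely often. Then (i) and (ii) hold.

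By (i), condition (ii) extends to all $y\in X$ with $d(z,y)<\rho$. For the same reason, (T2) and (d) extend to $X$. Continuity and (d) show that $f^{-1}$ commutes with $\Diamond$.

Suppose that $f(z)\,S\,b$, and take $\rho$ as in (ii). Choose $x\in T$ with $f(x)=f(z)$ and $d(x,z)<\rho/4$. Then $\delta(x)\ge\rho/2$. By (c), some point with label $b$ is at distance at most $1-\rho/4$ from $x$, and so at distance less than 1 from $z$. Together with (T2), this shows that $f^{-1}$ commutes with $\Diamond_1$.

Finally, the image of $f$ is closed under $S$. Since $S$ is symmetric and includes $\preceq$, and $W$ is connected, $f$ is onto. So $f^{-1}$ commutes with $\exists$. ∎

Pulling back valuations along $f$, we see that every formula satisfiable in the frame is satisfiable in $X$. With Proposition 2.4 and Theorem 3.2, this yields the following.

**Theorem 4.4.** *Let $\mathcal K$ be a class of length spaces that contains all complete real trees. The $(\{1\},\Diamond)$-logic of $\mathcal K$ is Geo.*

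**Corollary 4.5.** *For such $\mathcal K$, the $(\mathbb Q_{>0},\Diamond)$-logic of $\mathcal K$ is decidable. It is axiomatized by the axioms of Geo, written for each $\Diamond_r$, together with all formulas $\Diamond_r\Diamond_sp\leftrightarrow\Diamond_{r+s}p$.*

*Proof.* Length spaces and complete real trees are both preserved by rescaling, so Theorem 4.4 holds for any single radius. Soundness follows from this and Lemma 2.1. Given a formula, choose a rational $e>0$ of which all its radii are integer multiples. Replacing each $\Diamond_{ne}$ by $\Diamond_e^n$ gives a provably equivalent formula with one distance modality. Now apply Theorems 3.2 and 4.4. ∎

## 5 Incommensurable radii

**Theorem 5.1.** *Let $A$ consist of two positive reals with irrational ratio. Let $\mathcal K$ be a class of length spaces such that, for every $\ell$, some member contains a segment of length $\ell$. Then the $(A,\Diamond)$-logic of $\mathcal K$ is not recursively enumerable.*

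The proof assigns to each counter machine a formula $\varphi$. If $\varphi$ is satisfiable in a length space, the machine halts (Lemma 5.2). If the machine halts, $\varphi$ is satisfiable in $\mathcal K$ (Lemma 5.3).

After rescaling, $A=\{1,\alpha\}$ with $\alpha\in(0,1)$ irrational. For $r=i+j\alpha>0$ with integers $i,j\ge0$, write $\Diamond_r$ for $\Diamond_1^i\Diamond_\alpha^j$, and $\Diamond_{\le r}$ for $\Diamond\Diamond_r$. By Lemma 2.1, in a length space these express $d(x,P)<r$ and $d(x,P)\le r$. Let $\|t\|$ denote the distance from $t$ to the nearest integer.

### 5.1 Machines

A *machine* has finitely many states, including distinct initial and final states $q_0$ and $q_f$. It has three integer counters, initially zero, and finitely many instructions $(q,q',\nu,Z,N)$, where $\nu\in\{-1,0,1\}^3$ and $Z,N\subseteq\{1,2,3\}$.

Such an instruction leads from $q$ to $q'$ and adds $\nu$ to the counters. It is permitted only if, after the addition, the counters in $Z$ are zero and those in $N$ are non-zero. We require $\nu_3=1$ and $3\in N$ in every instruction, so the third counter counts steps. The machine *halts* if some run reaches $q_f$.

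A two-counter machine is put in this form by separating tests from decrements and adding the third counter. So the set of machines that do not halt is not recursively enumerable [9].

A *move* $\tau$ is an instruction together with a vector $\sigma\in\{-1,0,1\}^3$. For a counter $c$, put
$$\lambda_c(\tau)=\nu_c\alpha+\sigma_c,\qquad L=20+\alpha.$$
Then $|\lambda_c(\tau)|<2$, and the numbers $L\pm\lambda_c(\tau)$ have the form $i+j\alpha$ with integers $i,j\ge0$.

### 5.2 The formula

A counter value $\kappa$ is represented by a number $\xi\equiv\kappa\alpha\pmod1$, which is stored as the distances $4+\xi$ and $4-\xi$ to two sets. Our formula propagates only upper bounds on distances, and keeping both signs compensates for this. A second pair of sets is placed slightly nearer. It is used for the non-zero tests, and it also forces the run to end.

We use variables $u_q^k$, $t_\tau^k$, $p^k_{c,s}$, and $\tilde p^k_{c,s}$. Here $q$ is a state, $\tau$ is a move, $c$ is a counter, $s=\pm1$, and superscripts are read modulo 3. Let $\chi$ be the conjunction of all the following formulas, where $v$ stands for either $p$ or $\tilde p$, and $q',Z,N$ are those of the instruction in $\tau$:

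- (M1) $u_q^k\to\bigvee\{\Diamond_{\le L}\,t_\tau^{k+1}\mid\tau\text{ starts at }q\}$ for $q\ne q_f$, and $t_\tau^k\to u_{q'}^k$;
- (M2) $u_q^k\to\Diamond_5v^k_{c,s}\wedge\neg\Diamond_2v^k_{c,s}$;
- (M3) $\Diamond_8t_\tau^{k+1}\wedge\Diamond_{L-s\lambda_c(\tau)}\,v^k_{c,s}\to v^{k+1}_{c,s}$;
- (M4) $t_\tau^k\to\neg\Diamond_4p^k_{c,1}\wedge\neg\Diamond_4p^k_{c,-1}$ for $c\in Z$;
- (M5) $t_\tau^k\to\neg\Diamond_4\tilde p^k_{c,1}\wedge\neg\Diamond_3\tilde p^k_{c,-1}$ for $c\in N$.

Put
$$\varphi=\forall\chi\wedge u^0_{q_0}\wedge\bigwedge_{c,s}\big(\Diamond_{\le4}\,p^0_{c,s}\wedge\Diamond_4\,\tilde p^0_{c,s}\big).$$
This formula is computed from the machine without using the value of $\alpha$. Below, we identify variables with their truth sets.

### 5.3 From a space to a run

**Lemma 5.2.** *If $\varphi$ is satisfiable in a length space, then the machine halts.*

*Proof.* Let $\varphi$ be true at $x_0$. Choose $\eta\in(0,1)$ such that $d(x_0,\tilde p^0_{c,s})\le4-2\eta$ for all $c,s$. Next choose $m\ge1$ with $\|m\alpha\|<\eta$. Since $\alpha$ is irrational, we can then choose $\varepsilon>0$ with
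$$m\varepsilon<\min\{\|j\alpha\|\mid1\le j\le m\}.\tag{2}$$
In particular, $m\varepsilon<\eta$.

Using (M1), choose points $x_1,x_2,\dots$ and moves $\tau_1,\tau_2,\dots$ such that $\tau_n$ leads from $q_{n-1}$ to a state $q_n$, the variables $t^n_{\tau_n}$ and $u^n_{q_n}$ are true at $x_n$, and $d(x_{n-1},x_n)<L+\varepsilon$. Stop when $q_n=q_f$ or $n=m$.

Let $\kappa_c(n)$ be the total increment of counter $c$ in the first $n$ moves, and put $\xi_c(n)=\sum_{j=1}^n\lambda_c(\tau_j)$. Then $|\kappa_c(n)|\le m$ and $\xi_c(n)\equiv\kappa_c(n)\alpha\pmod1$.

We claim that, whenever $x_{n+1}$ is defined,
$$d(x_{n+1},v^{n+1}_{c,s})\le d(x_n,v^n_{c,s})+s\lambda_c(\tau_{n+1})+\varepsilon.\tag{3}$$
Let $B$ be the right-hand side, and put $r=L-s\lambda_c(\tau_{n+1})$. By (M2), $0<B<8$. By the triangle inequality, $d(x_{n+1},v^n_{c,s})<B+r$. Lemma 2.1 gives a point $z$ with $d(x_{n+1},z)<B$ and $d(z,v^n_{c,s})<r$. The premise of (M3) holds at $z$, so $z\in v^{n+1}_{c,s}$. This proves (3).

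Summing (3), we obtain
$$d(x_n,p^n_{c,s})\le4+s\xi_c(n)+m\varepsilon,\qquad d(x_n,\tilde p^n_{c,s})\le4+s\xi_c(n)-\eta.\tag{4}$$

Suppose that $\tau_n$ tests $c$ for being zero. By (M4) and (4), $|\xi_c(n)|\le m\varepsilon$. So $\|\kappa_c(n)\alpha\|\le m\varepsilon$, and (2) gives $\kappa_c(n)=0$.

Suppose that $\tau_n$ tests $c$ for being non-zero. By (M5) and (4), $\eta\le\xi_c(n)\le1-\eta$. So
$$\|\kappa_c(n)\alpha\|\ge\eta,\tag{5}$$
and in particular $\kappa_c(n)\neq0$.

Thus the chosen instructions form a run. Every move tests the third counter for being non-zero, and $\kappa_3(n)=n$. Since $\|m\alpha\|<\eta$, (5) shows that $n$ never reaches $m$. So the run stops at $q_f$. ∎

### 5.4 From a run to a space

**Lemma 5.3.** *If the machine halts in $m$ steps, then $\varphi$ is satisfiable in every length space that contains a segment of length $mL+8$.*

*Proof.* Let the run have states $q_n$ and counter values $\kappa_c(n)$, for $0\le n\le m$. Let $\xi_c(n)\in[0,1)$ be the fractional part of $\kappa_c(n)\alpha$. The $n$-th instruction extends to a move $\tau_n$ with $\lambda_c(\tau_n)=\xi_c(n)-\xi_c(n-1)$ for all $c$. Put
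$$\eta=\min\{\|j\alpha\|\mid1\le j\le m\},\qquad\theta_p=0,\qquad\theta_{\tilde p}=\eta.$$

Let $g:[-8,mL]\to X$ be an isometric embedding, and put $h(z)=d(g(-8),z)-8$. Then $h$ is 1-Lipschitz and $h(g(t))=t$. Let $x_n=g(nL)$. Make $u^n_{q_n}$ and, for $n\ge1$, $t^n_{\tau_n}$ true at $x_n$; the state and move variables are false otherwise. For each $v,c,s$, consider the intervals
$$I_n=\big(nL-8,\ nL-4-s\xi_c(n)+\theta_v\big)\subseteq(nL-8,nL),\qquad0\le n\le m.$$
Make $v^k_{c,s}$ true at $z$ iff $h(z)\in I_n$ for some $n\equiv k\pmod3$.

We have
$$d(x_n,v^n_{c,s})=4+s\xi_c(n)-\theta_v.\tag{6}$$
The upper bound is obtained along the segment, and the lower bound holds because $h$ is 1-Lipschitz.

Equation (6) gives the distance conjuncts of $\varphi$ at $x_0$, as well as (M2) and (M4). It also gives (M5), since $\kappa_c(n)\ne0$ implies $\eta\le\xi_c(n)\le1-\eta$. Condition (M1) holds because $d(x_n,x_{n+1})=L$ and $q_m=q_f$.

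Let the premise of (M3) be true at $z$. Then, for some $n<m$ with $n\equiv k\pmod 3$, we have $\tau=\tau_{n+1}$ and $|h(z)-(n+1)L|<8$. Also, $h(z)$ is at distance less than $L-s\lambda_c(\tau)<L+2$ from some $I_j$ with $j\equiv n\pmod3$. For $j\neq n$, this distance is at least $2L-16>L+2$. So $j=n$, and
$$(n+1)L-8<h(z)<\sup I_n+L-s\lambda_c(\tau)=\sup I_{n+1}.$$
Hence $h(z)\in I_{n+1}$, and $v^{k+1}_{c,s}$ is true at $z$. ∎

*Proof of Theorem 5.1.* By Lemmas 5.2 and 5.3, $\neg\varphi$ is valid in $\mathcal K$ iff the machine does not halt. ∎

Combining the two sides, we obtain a classification.

**Theorem 5.4.** *Let $A$ be a finite set of positive reals, and let $\mathcal K$ be a class of length spaces that contains all complete real trees. If all ratios of elements of $A$ are rational, then the $(A,\Diamond)$-logic of $\mathcal K$ is decidable. Otherwise it is not recursively enumerable, and so has no recursive axiomatization.*

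*Proof.* In the first case, rescale $A$ into $\mathbb Q$ and apply Corollary 4.5. In the second, apply Theorem 5.1 to the fragment given by an incommensurable pair; its hypothesis holds since $\mathbb R\in\mathcal K$. ∎

## 6 Concluding remarks

With one distance modality, connected metric spaces and compact connected metric spaces have the same logic [5]. The corresponding statement for geodesic spaces is false. Consider the formula
$$\Diamond\Diamond_1p\wedge\forall(\Diamond p\to\Diamond_1q)\to\Diamond_1\Diamond_1q.$$
It is valid in compact length spaces, by Lemma 2.1 and the fact that the distance to a non-empty closed set is attained. To refute it in a real tree, take a star with legs of length 2, indexed by $n\ge2$. Make $q$ true at the tips, and make $p$ true at the point of the $n$-th leg at distance $1+1/n$ from the centre. The formula fails at the centre.

Theorem 5.1 does apply to the class of compact geodesic spaces. We do not know an axiomatization of this class with one distance modality, or whether that logic is decidable.

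The reduction in Section 5 uses both the closure and the universal modality. It remains open whether the logic of geodesic spaces with two incommensurable radii becomes decidable when either of them is removed.

## References

[1] G. Agnew, U. Gutierrez-Hougardy, J. Harding, I. Shapirovsky and J. West (2025): *On distance logics of Euclidean spaces*. arXiv:2501.04884.

[2] P. Blackburn, M. de Rijke and Y. Venema (2001): *Modal Logic*. Cambridge University Press.

[3] I. Chiswell (2001): *Introduction to Λ-Trees*. World Scientific.

[4] A. Gagarin and D. Fernández-Duque (2026): *Topological logics of path-reachability*. arXiv:2606.31874.

[5] J. Harding and I. Shapirovsky (2026): *On modal logics of connectedness in metric spaces*. Advances in Modal Logic 2026, EPTCS 447, pp. 484–499. arXiv:2606.31880.

[6] A. Kurucz, F. Wolter and M. Zakharyaschev (2005): *Modal logics for metric spaces: open problems*. In: We Will Show Them! Essays in Honour of Dov Gabbay, College Publications.

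[7] O. Kutz, H. Sturm, N.-Y. Suzuki, F. Wolter and M. Zakharyaschev (2003): *Logics of metric spaces*. ACM Transactions on Computational Logic 4, pp. 260–294.

[8] J. S. Miller (2000): *Decidability and complexity results for timed automata and semi-linear hybrid automata*. In: Hybrid Systems: Computation and Control, LNCS 1790, Springer.

[9] M. Minsky (1967): *Computation: Finite and Infinite Machines*. Prentice-Hall.

[10] A. Rabinovich (2007): *Temporal logics with incommensurable distances are undecidable*. Information and Computation 205, pp. 707–715.

[11] V. Shehtman (1999): *"Everywhere" and "here"*. Journal of Applied Non-Classical Logics 9, pp. 369–379.

[12] F. Wolter and M. Zakharyaschev (2005): *A logic for metric and topology*. Journal of Symbolic Logic 70, pp. 795–828.
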